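\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathbf{p}}

\title{Market clearing equilibria with multiple submodular buyers\\
and unlimited supply: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a market with $m$ buyers having monotone submodular valuations, who
break ties in favor of larger bundles. Every seller owns $m$ copies of one
distinct item, pays a fixed cost per copy sold, and posts a single price.
Borodin and Rakheja determined exactly when this game has a market clearing pure
Nash equilibrium, and showed that it has at most one. We give a short,
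self-contained proof in which necessity, sufficiency, uniqueness and the
equilibrium prices are all read off from one pair of inequalities. The proof
needs only one consequence of submodularity: removing several items from the
full bundle loses at least the sum of what is lost by removing each of them
alone. The characterization therefore holds for all monotone valuations with
this property.
\end{abstract}

\section{Introduction}

When are competing sellers content to serve every buyer? A seller who cannot
discriminate between buyers has to choose between many sales at a low price and
fewer sales at a high price. When buyers value bundles of items, the outcome of
this choice also depends on what all the other sellers charge.

Borodin and Rakheja \cite{BR} answer the question for the full information game
in which the buyers are submodular and each seller has one distinct item, with
enough copies for everyone. Their main theorem is an explicit condition on costs
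and marginal values that is necessary and sufficient for a market clearing pure
Nash equilibrium to exist. Their proof is elementary. It excludes each of the
two ways in which the condition can fail, tests a candidate pricing against
lower and higher prices, and then excludes a second market clearing equilibrium.

Our contribution is to replace these separate arguments by one calculation. The
point is that a seller's best response profit is \emph{the same number at every
market clearing pricing}, whether or not that pricing is an equilibrium. Being
in equilibrium is then a fixed lower bound on each price, while clearing the
market is a fixed upper bound. The lower bound is never smaller than the upper
bound, and the condition of Borodin and Rakheja says precisely that the two are
equal.

\section{Related results}

The pricing of items at their marginal contributions to a single valuation goes
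back at least to Tauman, Urbano and Watanabe \cite{TUW}. Babaioff, Nisan and
Paes Leme \cite{BNP} study the single buyer game for several classes of
valuations. In the proof of their Theorem 4, they describe by linear
inequalities the pricings at which the buyer demands all the items, and look for
equilibria inside that region. We borrow this point of view. Lev, Oren,
Boutilier and Rosenschein \cite{LOBR} allow a seller to own several items, and
Borodin, Lev and Strangway \cite{BLS} give the buyer a budget. Neither extension
is treated here.

The closest work is \cite{BR}, which contains the only earlier proof of the
characterization that we know of (Observations 4 and 13 and Lemmas 14 and 15
there). Counting the buyers that a deviating seller retains by sorting their
marginal values is part of that proof as well as ours. The best response profit
that results is the familiar optimal single price profit for a good in unlimited
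supply; see Goldberg et al.\ \cite{GHKSW}. Inequality~\eqref{eq:sub} below is the
``agents are substitutes'' condition of auction theory (see Bikhchandani and
Ostroy \cite{BO}), with items in the role of agents. Our proofs do not invoke
any result of these papers.

\section{Preliminaries and Summary of Results}

We use the model of \cite{BR}. The sellers are $N=[n]=\{1,\dots,n\}$ and the
buyers are $M=[m]$. Seller $i$ has $m$ copies of item $i$, has a cost
$c_i\geq 0$ per copy sold, and chooses a price $p_i\geq 0$. Buyer $j$ has a
monotone valuation $v_j\colon 2^N\to\mathbb{R}_+$ with $v_j(\emptyset)=0$. At a
pricing $\p=(p_i)_{i\in N}$, she purchases a set $S$ maximizing her utility
$u_j(S)=v_j(S)-\sum_{i\in S}p_i$. Among such sets she takes one of the largest
cardinality, with remaining ties settled by any fixed rule.

A seller $i$ who sells $q$ copies has profit $q(p_i-c_i)$. A pricing is a
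\emph{pure Nash equilibrium} (PNE) if no seller can earn more by changing only
its own price. It is \emph{market clearing} if every buyer purchases $N$.

Let $v_{j,i}=v_j(N)-v_j(N\setminus\{i\})$. For each item $i$, we write
\[
  w_{1,i}\leq w_{2,i}\leq\dots\leq w_{m,i}
\]
for the numbers $v_{1,i},\dots,v_{m,i}$ in sorted order.

The valuation $v_j$ is \emph{submodular} if
$v_j(S\cup\{k\})-v_j(S)\geq v_j(T\cup\{k\})-v_j(T)$ whenever
$S\subseteq T\subseteq N\setminus\{k\}$. In particular, adding a new item $k$ to
any set gains at least $v_{j,k}$. Adding the items of $N\setminus S$ to $S$ one
at a time gives
\begin{equation}\label{eq:sub}
  v_j(N)-v_j(S)\;\geq\;\sum_{k\in N\setminus S}v_{j,k}
  \qquad\text{for all } S\subseteq N.
\end{equation}

\subsection{Summary of results}

In Section~\ref{sec:main} we prove the characterization for any number of
submodular buyers, with costs, including uniqueness and the formula for the
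prices \cite[Theorem 12 and Lemma 15]{BR}. The two buyer version
\cite[Theorem 2]{BR} is a special case. In Section~\ref{sec:beyond} we note that
\eqref{eq:sub} can replace submodularity, and we give an example covered by the
new proof in which the first step of the earlier proof fails. We do not revisit
the results of \cite{BR} on equilibria that need not clear the market, on
limited supply, or on budgets.

\section{Characterization of Market Clearing Equilibrium for $m$ Submodular Buyers}
\label{sec:main}

We first state the theorem, and then prove it using Lemma~\ref{lem:demand}.

\begin{theorem}[Borodin and Rakheja]\label{thm:main}
Suppose that the $m$ buyers are submodular and each seller has $m$ copies of its
item. A market clearing PNE exists if and only if, for every $i\in N$,
\begin{equation}\label{eq:cond}
  w_{1,i}\geq c_i
  \qquad\text{and}\qquad
  w_{r,i}-c_i\leq\frac{m}{m-r+1}\,(w_{1,i}-c_i)\quad\text{for all } r\in[m].
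\end{equation}
In that case there is exactly one market clearing PNE, namely $p_i=w_{1,i}$ for
all $i\in N$.
\end{theorem}

\begin{lemma}\label{lem:demand}
Buyer $j$ purchases $N$ at $\p$ if and only if $p_k\leq v_{j,k}$ for all
$k\in N$. If she does, and seller $i$ alone changes its price to $x$, then she
purchases item $i$ if and only if $x\leq v_{j,i}$.
\end{lemma}

\begin{proof}
By the tie-breaking rule, she purchases $N$ exactly when $N$ maximizes her
utility. By \eqref{eq:sub},
$u_j(N)-u_j(S)\geq\sum_{k\in N\setminus S}(v_{j,k}-p_k)$, with equality when $S$
omits just one item. This gives the first claim.

A change in $p_i$ shifts the utilities of all the sets containing $i$ equally,
so $N$ remains her first choice among those sets. Hence she purchases $i$ if and
only if she still purchases $N$, which by the first claim means $x\leq v_{j,i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
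By Lemma~\ref{lem:demand}, $\p$ is market clearing if and only if
$p_i\leq w_{1,i}$ for all $i$. Also by the lemma, a seller $i$ who moves from
any such $\p$ to a price $x$ sells at least $m-r+1$ copies if and only if
$x\leq w_{r,i}$. Its best response profit is therefore
\[
  \mu_i=\max\Bigl\{0,\ \max_{r\in[m]}\,(m-r+1)(w_{r,i}-c_i)\Bigr\}.
\]
(Selling nothing is possible and earns $0$. Selling exactly $m-r+1$ copies earns
at most the $r$th term, and the price $w_{r,i}$ earns at least that term
whenever the term is positive.)

Thus $\p$ is a market clearing PNE if and only if
\begin{equation}\label{eq:squeeze}
  \mu_i\;\leq\; m(p_i-c_i)\;\leq\; m(w_{1,i}-c_i)
  \qquad\text{for all } i\in N.
\end{equation}
The right-hand side is the $r=1$ term in $\mu_i$, so it is at most $\mu_i$.
Hence \eqref{eq:squeeze} holds if and only if $p_i=w_{1,i}$ and
$\mu_i=m(w_{1,i}-c_i)$ for all $i$. The last equation says that the $r=1$ term
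is at least $0$ and at least every other term, which is \eqref{eq:cond}.
\end{proof}

For $m=2$, condition \eqref{eq:cond} says that $v_{1,i}-c_i$ and $v_{2,i}-c_i$
are non-negative and that the larger is at most twice the smaller. This gives
the following corollary.

\begin{corollary}
With two submodular buyers and two copies of each item, a market clearing PNE
exists if and only if $\min\{v_{1,i},v_{2,i}\}\geq c_i$ and
$\frac12(v_{2,i}-c_i)\leq v_{1,i}-c_i\leq 2(v_{2,i}-c_i)$ for all $i\in N$.
There is at most one market clearing PNE.
\end{corollary}

\section{The case of buyers who are not submodular}
\label{sec:beyond}

Submodularity entered Section~\ref{sec:main} only through \eqref{eq:sub}, so we
have also proved the following.

\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} remains true if the buyers' valuations are only assumed
to be monotone, to vanish on the empty set, and to satisfy \eqref{eq:sub}.
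\end{theorem}

The proof in \cite{BR} starts from the fact that a submodular buyer $j$
purchases any item with $p_i\leq v_{j,i}$, whatever the other prices are
\cite[Observation 4]{BR}. The next example shows that this can be false under
\eqref{eq:sub}.

\begin{example}
Let $M=[2]$ and $N=[3]$, with zero costs and the following valuations.
\begin{center}
\begin{tabular}{c|ccccccc}
 sets  & 1 & 2 & 3 & 1, 2 & 1, 3 & 2, 3 & 1, 2, 3\\ \hline
 $v_1$ & 1 & 1 & 1 & 4 & 4 & 4 & 6\\
 $v_2$ & 2 & 3 & 4 & 5 & 6 & 7 & 9
\end{tabular}
\end{center}
The valuation $v_2$ is additive. The valuation $v_1$ is not submodular, or even
subadditive, since $4>1+1$. It has $v_{1,i}=2$ for every $i$, and it satisfies
\eqref{eq:sub}, which reads $6\geq 6$, $5\geq 4$, $2\geq 2$ and $0\geq 0$ for
$|S|=0,1,2,3$. As $w_{1,i}=2$ and $w_{2,i}\leq 4$ for all $i$,
Theorem~\ref{thm:general} shows that $(2,2,2)$ is the unique market clearing
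PNE. Yet at the pricing $(2,10,10)$, buyer 1 purchases nothing although
$p_1\leq v_{1,1}$.
\end{example}

If the formula for the prices is to be kept, no further monotone valuation can
be added to the class in Theorem~\ref{thm:general}. Indeed, suppose $v_1$
violates \eqref{eq:sub} at a set $S$, and consider the market with this single
buyer and zero costs. Condition \eqref{eq:cond} holds. But at the prices
$p_i=w_{1,i}=v_{1,i}$ we have $u_1(S)>u_1(N)$, so the market does not clear.

\section{Conclusion and Open problems}

With unlimited supply and valuations satisfying \eqref{eq:sub}, each seller
faces the same monopoly pricing problem at every market clearing pricing. A
market clearing equilibrium exists exactly when serving all the buyers is
optimal in each of these $n$ problems.

The argument leaves two questions untouched. First, equilibria that do not clear
the market can exist even when \eqref{eq:cond} holds \cite{BR}, and at such a
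pricing a seller's best response profit may depend on the other prices. Do these
equilibria have a comparably explicit description? Second, Borodin and Rakheja
ask when pure equilibria exist under limited supply. There a buyer may not be
offered the full set $N$, so Lemma~\ref{lem:demand} no longer determines her
demand.

\end{document}
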